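Claude

*Autonomous unpublished manuscript*

Note

# A short proof that finite covers characterize learnability for a fixed distribution

**Abstract**

Benedek and Itai proved that a concept class is learnable with respect to a fixed distribution exactly when it has a finite cover at every scale. A shorter, self-contained proof is given. The members of all the covers are placed in one list, and the learner returns the set whose position plus number of mistakes is least. One inequality between two bits and a geometric series show that this function learns. Conversely, a cover consisting of concepts is obtained directly by giving a learner random labels. A weighted form of the same argument recovers the original sample bounds, including the bound for erroneous labels.

## 1. Introduction

Valiant's model [9] asks a learner to succeed under every distribution of the examples. Benedek and Itai [3] studied the case of a single known distribution $D$. Their main result [3, Theorem 4.9] says that learnability with respect to $D$ is equivalent to the existence of a finite $\varepsilon$-cover for each $\varepsilon>0$. In their definition one function must serve for every accuracy and confidence, without being told either.

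The standard proof is theirs; see also Vidyasagar [10, Theorems 6.3 and 6.6] and the summary by Pestov [8]. To pass from covers to learning, it minimizes the number of mistakes over one finite cover. The analysis has three steps:

(1) tail bounds show that the mistake counts do not stray far from their means;

(2) thresholds separate the count of a good candidate from the counts of the bad ones;

(3) the scale of the cover is tuned to the sample size, so as to obtain a single function.

Using Hoeffding's or Chebyshev's inequality in (1) lightens the arithmetic, at some cost in sample size, but keeps all three steps. For the converse, the standard proof bounds the number of pairwise distant concepts by interchanging sums and an integral. Further lemmas pass from distant concepts to covers, and from arbitrary covers to covers by concepts.

The main simplification here is in the first direction, where one expectation replaces all three steps. No error rate is estimated, and the learning function has no parameter to tune. In the converse, the underlying count of $2^l$ labelings is that of [3]. We arrange it so that it produces a cover by concepts at once, which makes the further lemmas unnecessary. The whole proof is in Section 3 and relies on no cited result.

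The ingredients have been used elsewhere. Minimizing index plus mistakes is a form of structural risk minimization. Lu [7] uses this very rule to obtain finite mistake bounds in online learning, building on Wu and Santhanam [11]. The weights $2^{-\text{mistakes}}$ are those of Littlestone and Warmuth [6]. Summing exponential moments over a penalized countable list comes from Barron and Cover [2] and Barron [1], and exponential moments also underlie Chernoff's bounds. Running a learner on all labelings of a sample is the basic device of Hopkins et al. [4]. The contribution of this note is to combine these ideas into a proof of the characterization that, to our knowledge, has not appeared before.

Section 2 fixes the definitions and Section 3 proves the theorem. Section 4, which that proof does not need, shows that the method also gives the original sample bounds.

## 2. Learnability for a fixed distribution

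The definitions are those of [3]. Let $D$ be a probability distribution on a measurable space $X$. All subsets of $X$ considered are measurable. A *concept class* $C$ is a nonempty family of such sets, and $I_c$ is the indicator function of $c$.

Two sets $a,b$ are *$\varepsilon$-close* if $\Pr_D(a\oplus b)<\varepsilon$, where $\oplus$ is the symmetric difference, and *$\varepsilon$-far* otherwise. The distance $\Pr_D(a\oplus b)$ satisfies the triangle inequality. For $\mathbf x\in X^l$ write
$$\mathrm{sam}_c(\mathbf x)=(\langle x_1,I_c(x_1)\rangle,\ldots,\langle x_l,I_c(x_l)\rangle).$$
The points $x_1,\ldots,x_l$ are always drawn independently from $D$, and throughout $0<\varepsilon,\delta<1$.

**Learnability.** Let $f$ map labeled samples to subsets of $X$. We say that $f$ *learns $C$ from $l$ examples with accuracy $\varepsilon$ and confidence $\delta$* if, for every $c\in C$, the event that $f(\mathrm{sam}_c(\mathbf x))$ is $\varepsilon$-close to $c$ has probability at least $1-\delta$. If such an $l$ exists for all $\varepsilon$ and $\delta$, then $f$ *learns* $C$, and $C$ is *learnable with respect to $D$*. If the values of $f$ lie in a family $H$, then $C$ is learnable *in terms of $H$*.

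## 3. Finite covers

**Definition** (*Finite cover*). An *$\varepsilon$-cover* of $C$ is a family of sets such that each concept is $\varepsilon$-close to one of them. The class $C$ is *finitely coverable with respect to $D$* if it has a finite $\varepsilon$-cover for each $\varepsilon$.

Suppose that $C$ is finitely coverable. Write down a finite $\frac12$-cover, then a finite $\frac13$-cover, and so on, allowing repetitions. This gives one list $b_1,b_2,\ldots$.

**The index-plus-mistakes function**

*Input:* A labeled sample. Let $m_i$ be the number of its examples whose label disagrees with $b_i$.

*Output:* The first $b_i$ for which the positive integer $i+m_i$ is least.

**Theorem 3.1.** *If $C$ is finitely coverable, then the index-plus-mistakes function learns $C$.*

**Proof.** Given $\varepsilon$, choose $N$ so that $b_1,\ldots,b_N$ form an $\frac14\varepsilon$-cover. For a target $c\in C$, fix $j\le N$ with $b_j$ $\frac14\varepsilon$-close to $c$.

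Let $b_i$ be $\varepsilon$-far from $c$. On a single random example, let $u,v\in\{0,1\}$ indicate a mistake of $b_j$ and of $b_i$, respectively. In each of the four cases,
$$2^{u-v}\le 1+u-\tfrac12v .$$
Hence $\mathrm E\,2^{u-v}\le 1+\frac14\varepsilon-\frac12\varepsilon=1-\frac14\varepsilon$. The set $b_i$ is returned only if $j+m_j\ge i+m_i$. Since the $l$ examples are independent,
$$\Pr(b_i\text{ is returned})\le \mathrm E\,2^{(j+m_j)-(i+m_i)}\le 2^{j-i}\,(1-\tfrac14\varepsilon)^l .$$
Sum over these $i$, using $\sum_{i\ge1}2^{-i}=1$. The output is $\varepsilon$-far from $c$ with probability at most $2^N(1-\frac14\varepsilon)^l$. This bound does not depend on $c$ and tends to $0$ as $l\to\infty$. □

**Lemma 3.2.** *If $f$ learns $C$ from $l$ examples with accuracy $\varepsilon$ and confidence $\delta$, then $C$ has a $2\varepsilon$-cover consisting of at most $2^l/(1-\delta)$ concepts.*

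**Proof.** Draw $x_1,\ldots,x_l$ and label them by independent fair coins. Let $A_c$ be the event that all the labels agree with $c$ and $f$ returns a set $\varepsilon$-close to $c$. Whatever the points, the labels agree with $c$ with probability $2^{-l}$, so
$$\Pr(A_c)\ge(1-\delta)2^{-l}.$$
Thus a family of concepts whose events are pairwise disjoint has at most $2^l/(1-\delta)$ members. Take a largest such family $K$. For each $c\in C$, maximality gives a $c'\in K$ such that $A_c$ meets $A_{c'}$. On a sample lying in both events, the output of $f$ is $\varepsilon$-close to both $c$ and $c'$. Hence $c$ is $2\varepsilon$-close to $c'$. □

Together these give the theorem of Benedek and Itai.

**Theorem 3.3.** *A concept class is learnable with respect to $D$ if and only if it is finitely coverable with respect to $D$.*

**Notes.** (1) The learner can always be made to return concepts: build the list from the covers supplied by Lemma 3.2. Thus Theorem 3.3 holds for learnability in terms of any $H\supseteq C$.

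(2) For an arbitrary $H$, the class $C$ is learnable in terms of $H$ if and only if, for each $\varepsilon$, it has a finite $\varepsilon$-cover contained in $H$. Indeed, the function of Theorem 3.1 returns only members of the covers. Conversely, each member of $K$ is $\varepsilon$-close to some value of $f$, and one such value for each member gives a $3\varepsilon$-cover.

(3) If $n$ concepts are pairwise $2\varepsilon$-far, then their events $A_c$ are disjoint. Hence $l\ge\log_2((1-\delta)n)$, which is the lower bound of [3, Lemma 4.8].

## 4. Sample size and learning with errors

The function of Section 3 maximizes $2^{-i}2^{-m_i}$. The weights $2^{-i}$ keep the proof short, but give a sample bound linear in $N$. Other weights give logarithmic bounds. At the same time we allow each label to be reversed independently with probability $\zeta$, where $0\le\zeta<\frac12$.

**Theorem 4.1.** *Let a finite or infinite list $b_1,b_2,\ldots$ have positive weights $w_i$ with $\sum_i w_i\le1$. Put $t=\frac32-\zeta$, and return the first $b_i$ that maximizes $w_it^{-m_i}$. If $b_j$ is $\frac12\varepsilon$-close to the target $c$, then the output is $\varepsilon$-far from $c$ with probability at most*
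$$w_j^{-1}\exp\left(-(1-2\zeta)^2\varepsilon l/16\right).$$

**Proof.** The maximum exists because the numbers $w_it^{-m_i}$ are positive and summable. Let $b_i$ be $\varepsilon$-far from $c$. For a random point $x$, let $u$ and $v$ indicate $x\in b_j\oplus c$ and $x\in b_i\oplus c$. The contribution $z$ of this example to $m_j-m_i$ is $u-v$ if its label is correct, and $v-u$ otherwise.

Put $\kappa=(1-2\zeta)^2/(4t)$. Substituting the value of $t$ gives
$$(1-\zeta)t+\zeta t^{-1}=1+(3-\zeta)\kappa,\qquad (1-\zeta)t^{-1}+\zeta t=1-(2-\zeta)\kappa .$$
These are the values of $\mathrm E(t^z\mid x)$ for $(u,v)=(1,0)$ and $(0,1)$. For $u=v$ the value is $1$. So in all four cases
$$\mathrm E(t^z\mid x)\le1+(3-\zeta)\kappa u-(2-\zeta)\kappa v .$$
Since $\mathrm Eu<\frac12\varepsilon$ and $\mathrm Ev\ge\varepsilon$,
$$\mathrm E\,t^z\le1-\tfrac12(1-\zeta)\kappa\varepsilon\le1-(1-2\zeta)^2\varepsilon/16,$$
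where the last step uses $t\le2(1-\zeta)$. As in Theorem 3.1,
$$\Pr(b_i\text{ is returned})\le\frac{w_i}{w_j}\,\mathrm E\,t^{m_j-m_i}\le\frac{w_i}{w_j}\exp\left(-(1-2\zeta)^2\varepsilon l/16\right).$$
Summing over these $i$ completes the proof. □

**Notes.** (1) Give equal weights to an $\frac12\varepsilon$-cover of size $N$. The rule then minimizes the number of mistakes, and accuracy $\varepsilon$ and confidence $\delta$ are reached once
$$l\ge\frac{16\ln(N/\delta)}{\varepsilon(1-2\zeta)^2}.$$
This implies the bound $54\ln(N/\delta)/(\varepsilon^2(1-2\zeta)^2)$ of [3, Theorem 6.1]. For finite classes, bounds of the displayed order go back to Laird [5].

(2) Let $\zeta=0$. For each $k\ge2$, list a smallest $1/(2k)$-cover, say of size $N_k$, and give each of its members weight $1/(k^2N_k)$. If $l\ge48k\ln(kN_k)$, the output is $(1/k)$-far from the target with probability at most $k^2N_k(kN_k)^{-3}\le1/k$. One function achieves this for all $k$. The proof of [3, Theorem 4.7] gives the same guarantee with $54$ in place of $48$.

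## 5. Conclusions

Charging each candidate for its position in a list lets the learner consider the covers of all scales together. A direct comparison of a bad candidate with a good one then proves learnability. In the other direction, random labels assign to each concept an event of probability bounded below, and a largest disjoint family of these events yields a cover. Beyond the definitions, the characterization needs only independence, Markov's inequality and the triangle inequality.

## References

[1] A.R. Barron, Complexity regularization with application to artificial neural networks, in: *Nonparametric Functional Estimation and Related Topics* (Kluwer, Dordrecht, 1991) 561–576.

[2] A.R. Barron and T.M. Cover, Minimum complexity density estimation, *IEEE Trans. Inform. Theory* **37** (1991) 1034–1054.

[3] G.M. Benedek and A. Itai, Learnability with respect to fixed distributions, *Theoret. Comput. Sci.* **86** (1991) 377–389.

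[4] M. Hopkins, D.M. Kane, S. Lovett and G. Mahajan, Realizable learning is all you need, *TheoretiCS* **3** (2024), Article 2; arXiv:2111.04746.

[5] P.D. Laird, *Learning from Good and Bad Data* (Kluwer, Boston, 1988).

[6] N. Littlestone and M.K. Warmuth, The weighted majority algorithm, *Inform. and Comput.* **108** (1994) 212–261.

[7] Z. Lu, When is inductive inference possible?, in: *NeurIPS 2024*; arXiv:2312.00170.

[8] V. Pestov, A note on sample complexity of learning binary output neural networks under fixed input distributions, arXiv:1007.1282 (2010).

[9] L.G. Valiant, A theory of the learnable, *Comm. ACM* **27** (1984) 1134–1142.

[10] M. Vidyasagar, *Learning and Generalization, with Applications to Neural Networks*, 2nd ed. (Springer, London, 2003).

[11] C. Wu and N. Santhanam, Non-uniform consistency of online learning with random sampling, in: *Proc. 32nd ALT*, PMLR **132** (2021) 1265–1285.
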